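\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\Unf}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Keys}{\mathcal{K}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{\underline{Step #1}:} \textit{#2.}}

\title{\LARGE\bf The Communication Cost of Byzantine-Resilient Hypothesis Testing: Exponential Lower Bounds and a Threshold at $3f+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ networked agents who use private signals to identify the true state among $m$ hypotheses, while up to $f$ neighbors of each regular agent are Byzantine. Resilient belief update rules exchange a number for every hypothesis, which is prohibitive when the state is high-dimensional. We prove that this cost is unavoidable in general. For each fixed $f\geq1$, we construct an undirected bounded-degree network with $O(\log m)$ agents on which local filtering lets a designated agent learn, but every rule that does so must carry $\Omega(m)$ bits over one link. The bound is unconditional, is tight, and covers randomized interactive rules with full knowledge of the network. We also construct directed networks on which deciding between just two hypotheses is possible but requires $2^{\Omega(n)}$ bits. Finally, we find the exact amount of redundancy that removes the exponential cost. Learning is guaranteed at redundancy $2f+1$, and our lower bound persists up to $3f$. At $3f+1$, a new rule needs only $2^{O(\sqrt n\log n)}\log m$ bits per link, and at redundancy $O(f\log n)$ it needs $n^{O(\log n)}\log m$.
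\end{abstract}

\section{Introduction}
In distributed hypothesis testing, the members of a sensor network or a social network each see signals that reveal part of an unknown state, and they communicate to find the rest. The classical rules average neighboring beliefs, linearly \cite{jad} or log-linearly \cite{nedic,lalitha}. Su and Vaidya \cite{su} introduced Byzantine agents into this problem. Mitra, Richards and Sundaram \cite{mrs} then replaced averaging by a minimum. Their algorithm, LFRHE, filters each hypothesis separately and tolerates $f$ adversaries in every neighborhood. It requires that the evidence separating any two hypotheses spread by bootstrap percolation with threshold $2f+1$. Its rate of convergence is analyzed in \cite{mrs2}.

All these rules communicate about every hypothesis, so a state with $d$ binary attributes leads to messages with $2^d$ entries. Compressed rules have been developed for networks without adversaries \cite{quant,toghani}. With adversaries and signatures, the optimal error exponent of a designated agent was recently found in \cite{mallick}, which leaves message length unrestricted. In the absence of lies there is no real obstacle, since each agent can flood a short description of what it has learned. \textit{Can agents who may be lied to also communicate in short descriptions, or must they argue about the hypotheses one at a time?}

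A similar question arises for reliable communication under locally bounded faults \cite{koo,pelc}. When the topology is known, feasibility is characterized by a cut condition, and is achieved by flooding along exponentially many paths \cite{dolev,pps}. The decoding step of that method is NP-hard \cite{pps}, but this says nothing about the number of bits needed. Experience with Byzantine agreement suggests that few bits should suffice: the early exponential protocols were replaced by polynomial ones \cite{gears,garay}. Lower bounds on Byzantine communication appear in \cite{dr,liang,mizrahi}, among others. We are not aware of an earlier one that is superpolynomial in the number of agents.

Our main contribution is to show that exponential communication can be necessary. Theorem~\ref{thm:many} gives networks on which the hypothesis-by-hypothesis approach of \cite{mrs} is optimal among all rules, although $m$ is exponential in $n$. Theorem~\ref{thm:two} gives an exponential bound for two hypotheses, and for the transmission of a single bit. The proofs combine the covering argument of Fischer, Lynch and Merritt \cite{flm} with the entropy bound for the index problem \cite{knr}. The new ingredient is a small network with an unfolding in which exponentially many legitimate executions share the same few links.

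Our second contribution is the learning rule of Section~\ref{sec:pruned}, which trades redundancy for communication. Theorem~\ref{thm:upper} shows that its cost is subexponential once the percolation threshold reaches $3f+1$. Theorem~\ref{thm:many} shows that no rule achieves this at $3f$. Section~\ref{sec:discuss} explains the scope of the results and what they leave open.

\section{Model and Problem Formulation}
We use the model of \cite{mrs} and add a measure of communication. Logarithms are to base two.

\textbf{Network Model:} The agents $\V=\{1,\dots,n\}$, $n\geq2$, are the vertices of a fixed directed graph. The neighbors $\N_i$ of agent $i$ are the agents that can send to it. An undirected edge stands for a link in each direction. A message sent at one time-step is read at the next, and its recipient knows who sent it.

\textbf{Observation Model:} The true state $\ts$ lies in a set $\Theta$ of $m\geq 2$ hypotheses. Agent $i$ sees i.i.d.\ signals with law $l_i(\cdot|\ts)$, where each $l_i(\cdot|\theta)$ is positive on a finite set. Put
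\[
X_i(\theta)=\{\theta':l_i(\cdot|\theta')=l_i(\cdot|\theta)\},\qquad
\Src(\theta,\theta')=\{i:\theta'\notin X_i(\theta)\}.
\]
The members of $\Src(\theta,\theta')$ are the \emph{source agents} for that pair. Let $\beta<1$ be the maximum of $\sum_w\sqrt{l_i(w|\theta)l_i(w|\theta')}$ over all pairs and their source agents. Our upper bounds allow the signals of different agents to be correlated.

We suppose that each set $X_i(\theta)$ has a name of $b\geq1$ bits which, together with $i$, any agent can decode. If the likelihoods are publicly known, one can take $b=\lceil\log m\rceil$.

\textbf{Adversary Model:} An unknown set $\A\subset\V$ is Byzantine, and the other agents are \emph{regular}. The set $\A$ is \emph{$f$-local}: $|\N_i\cap\A|\leq f$ for each regular $i$. The adversaries know the model, the rule, the true state and all past messages. They may send arbitrary, inconsistent messages.

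\textbf{Communication Model:} A \emph{rule} gives each agent a program that computes its messages and its output from its signals, its received messages, private coins and public coins. The programs may depend on the whole graph and on all likelihoods, and computation is unrestricted.

The rule has \emph{load} at most $L$ up to time $T$ if, for each link, everything that a regular sender transmits on it up to time $T$, silences included, is always one of at most $2^L$ fixed sequences. For example, $B$ bits per time-step give load at most $BT$.

The rule is \emph{$\epsilon$-reliable for agent $o$ at time $T$} if the output of $o$ at time $T$ is $\ts$ with probability at least $1-\epsilon$. This must hold for every $\ts$, every $f$-local $\A$ not containing $o$, and every adversarial strategy. Our \textbf{objective} is to determine the load that reliability requires. We measure the redundancy of a network as follows.

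\begin{definition}[\textbf{$r$-supported agent}]
For $\Src\subseteq\V$ and $r\geq1$, let
\begin{equation}\label{eq:layers}
\Lay_0=\Src,\qquad \Lay_h=\Lay_{h-1}\cup\{i:|\N_i\cap\Lay_{h-1}|\geq r\}.
\end{equation}
These sets stop growing by $h=n-1$, and $\Lay_{n-1}$ is the \emph{$r$-closure} of $\Src$. An agent is \emph{$r$-supported} if it lies in the $r$-closure of $\Src(\theta,\theta')$ for all $\theta\neq\theta'$.
\end{definition}

A graph is strongly $r$-robust with respect to $\Src$, in the sense of \cite{mrs}, exactly when the $r$-closure of $\Src$ is $\V$. The condition in \cite[Theorem 2]{mrs} therefore says that every agent is $(2f+1)$-supported.

\section{Learning Rules}
Both rules below start at a chosen time $t$. Each regular agent $i$ computes a maximum likelihood estimate $\hat\theta_i$ from its first $t$ signals and sets $X_i=X_i(\hat\theta_i)$. Rounds $h=0,\dots,n-1$ follow, one per time-step.

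\subsection{Elimination of Individual Hypotheses}
The baseline is a zero-one form of LFRHE. It amounts to running Koo's certified propagation algorithm \cite{koo} once per hypothesis. In round $0$, agent $i$ rejects every $\theta\notin X_i$. Later, it rejects $\theta$ as soon as $f+1$ neighbors have announced that they reject it. Each rejection is announced once, and the output is any hypothesis that was not rejected. We call this the \emph{elimination rule}. Its load is $O(m\log n)$.

\subsection{A Rule Based on Pruned Reports}\label{sec:pruned}
In the new rule, agents pass on the grounds for their rejections, and do not list the rejected hypotheses. Fix an integer $s\geq1$ and put $a=\lceil n^{1/(s+1)}\rceil\geq2$.

A \emph{report of height $h$} is a tuple $R=(h,i,X,F)$. Here $i\in\V$ is its \emph{author}, and $X$ is a subset of $\Theta$ given by a $b$-bit name. The set $F$ of \emph{children} consists of reports of height $h-1$ with distinct authors, and is empty if $h=0$. Recursively, $R$ \emph{rejects} $\theta$ if $\theta\notin X$ or at least $f+1$ of its children reject $\theta$.

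Let $D_\ell(R)$ be the set of distinct reports of height $\ell$ among $R$ and its descendants. We call $R$ \emph{compact} if
\begin{equation}\label{eq:compact}
|D_{\tau-a^\rho}(R')|\leq n
\quad\text{whenever } 1\leq\rho\leq s,\ \ \tau>0,\ \ a^\rho\mid\tau,\ \ R'\in D_\tau(R).
\end{equation}
The same inequality holds automatically for $\rho=0$.

For $Z\subseteq\V$, the \emph{pruning} $\Pi_{Z,\ell}$ fixes all reports of height at most $\ell$. For $h>\ell$ it is defined by
\[
\Pi_{Z,\ell}(h,i,X,F)=\bigl(h,i,X,\{\Pi_{Z,\ell}(R'):R'\in F,\ \text{the author of $R'$ is not in }Z\}\bigr).
\]
The pruning is \emph{admissible} for $R$ if two conditions hold.
\begin{enumerate}
\item[(P1)] Every report of height above $\ell$ that is reached from $R$ by passing zero or more times to a child with author outside $Z$ has at most $f$ children with authors in $Z$.
\item[(P2)] $|D_\ell(\Pi_{Z,\ell}(R))|\leq n$.
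\end{enumerate}

In round $0$, agent $i$ sends $M_{i,0}=(0,i,X_i,\emptyset)$. In round $h\geq1$ it acts as follows.
\begin{itemize}
\item \underline{\textbf{Step 1: Collection}:} It keeps each received message that is a compact report of height $h-1$ whose author is the sender. With $F$ the set of these reports, it forms $R=(h,i,X_i,F)$.
\item \underline{\textbf{Step 2: Pruning}:} For $\rho=1,\dots,s$ in this order, if $a^\rho\mid h$, it picks any $Z$ for which $\Pi_{Z,h-a^\rho}$ is admissible for $R$, and replaces $R$ by $\Pi_{Z,h-a^\rho}(R)$. We call this a pruning of \emph{rank} $\rho$.
\item \underline{\textbf{Step 3: Transmission}:} It sends $M_{i,h}=R$, writing each distinct descendant once and referring to children by pointers.
\end{itemize}
The output is any hypothesis that $M_{i,n-1}$ does not reject. No knowledge of the graph beyond $n$ and the agent's own links is used.

\textbf{Intuition behind the rule:} The regular agents produce at most $n$ reports per round, so any larger variety is the work of the adversaries. Deleting the adversarial authors is therefore always an admissible pruning. An agent does not know $\A$ and may delete the wrong authors, but by (P1) this costs at most $f$ units of redundancy. Each height is exposed to one pruning of each rank, so $sf$ spare units suffice.

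\begin{remark}
Information-gathering trees are also collapsed periodically in the agreement protocols of \cite{gears}, on complete graphs. The nested schedule resembles that of Bentley and Saxe \cite{bs}.
\end{remark}

\section{Main Results}
We state the results here, discuss them in Section~\ref{sec:discuss}, and prove them in Section~\ref{sec:proofs}. For $0<\epsilon<1/2$, let $\gamma(\epsilon)=1-H_2(\epsilon)>0$, where $H_2$ is the binary entropy function. The first result shows that a bit per hypothesis cannot be avoided, up to a constant factor.

\begin{theorem}\label{thm:many}
Let $f,d\geq1$ and $m=2^{d+1}$. There is an undirected network with $n=(33d+6)f$ agents, maximum degree $6f$ and independent binary signals, with an agent $o$ such that the following hold for all $0<\epsilon<1/2$.
\begin{enumerate}
\item[(i)] Agent $o$ is $3f$-supported. A version of the elimination rule with load $m$ is $\epsilon$-reliable for $o$ at a time $O(\log(nm/\epsilon))$.
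\item[(ii)] For every $T$, every rule that is $\epsilon$-reliable for $o$ at time $T$ has load
\[
L\ \geq\ \frac{\gamma(\epsilon)}{18f^2}\,m .
\]
\end{enumerate}
\end{theorem}

With two hypotheses, the elimination rule is cheap. However, some agents can learn without being $(2f+1)$-supported. The second result shows that serving all such agents takes exponential communication even then.

\begin{theorem}\label{thm:two}
Let $f=1$ and $m=2$. For every $d\geq1$ there is a directed acyclic network with $n=17d+4$ agents, at most six neighbors per agent and independent binary signals, with an agent $o$ such that the following hold for all $0<\epsilon<1/2$.
\begin{enumerate}
\item[(i)] Some rule is $\epsilon$-reliable for $o$ at a finite time.
\item[(ii)] For every $T$, every rule that is $\epsilon$-reliable for $o$ at time $T$ has load at least $\gamma(\epsilon)2^{d-3}$.
\end{enumerate}
\end{theorem}

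The third result shows what additional redundancy achieves.

\begin{theorem}\label{thm:upper}
On every network and for every $s\geq1$, the rule of Section~\ref{sec:pruned} has the following properties.
\begin{enumerate}
\item[(i)] Its load is at most $b\cdot n^{O(s\,n^{1/(s+1)})}$, with an absolute implied constant.
\item[(ii)] With probability at least $1-nm\beta^t$, whatever the $f$-local adversaries do, every regular agent that is $((s+2)f+1)$-supported outputs $\ts$ by time $t+n$.
\end{enumerate}
If the rule is restarted every $n$ time-steps using all signals seen so far, then almost surely these agents output $\ts$ in all but finitely many runs.
\end{theorem}

\begin{remark}
Fix $f\geq1$ and $\epsilon$, and let $b$ be at most polynomial in $n$. The worst-case load needed to serve an $r$-supported agent is then as follows. The last two rows take $s=1$ and $s=\lceil\log n\rceil$.
\begin{center}\upshape
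\begin{tabular}{ll}
\hline
Redundancy & Load\\
\hline
$2f+1\leq r\leq3f$ & $2^{\Omega(n)}$\\
$r\geq3f+1$ & $2^{O(\sqrt n\log n)}$\\
$r\geq(\lceil\log n\rceil+2)f+1$ & $2^{O(\log^2n)}$\\
\hline
\end{tabular}
\end{center}
Thus $3f+1$ is exactly the least redundancy that guarantees load $2^{o(n)}$.
\end{remark}

\section{Discussion}\label{sec:discuss}
\textbf{(Lying versus Silence):} In Theorem~\ref{thm:many}, all that an agent can learn alone is one bit, so $b=1$. If faulty agents could only fall silent, flooding these bits would let $o$ learn with load $O(n\log n)$. The theorem therefore separates Byzantine faults from crash faults exponentially.

\textbf{(Time and Bandwidth):} Fix $f$ and $\epsilon$. With $B$ bits per link and time-step, agent $o$ needs $\Omega(m/B)$ steps, against $O(\log m)$ steps with long messages. Event-triggered transmission helps little: $B'$ bits sent at freely chosen times up to $T$ have load at most $B'\log(2T+1)$.

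\textbf{(Power of the Adversary):} The adversaries in our proofs never see a private signal or a private coin. They only run copies of the prescribed programs. The proof of Theorem~\ref{thm:many} also works with any subset $\Keys$ of the strings that we call keys. It then gives $9f^2L\geq\gamma(\epsilon)|\Keys|$ and uses at most $n|\Keys|$ copies. An efficient rule with polynomial load is thus defeated by an efficient adversary, so cryptography without a trusted setup does not avoid the bound.

\textbf{(Transmission of One Bit):} In Theorem~\ref{thm:two}, suppose that the state is known only to one additional regular agent, which has links to the former source agents. The proof still applies: place two copies of this sender, one per value, in the set $\U$ used there, and let each copy of a former source listen to the sender copy that matches its bit. Hence reliable transmission of one bit in a known directed network with $1$-local faults can be feasible and yet need $2^{\Omega(n)}$ bits.

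\textbf{(Scope of the Results):} The lower bounds concern a designated agent, and some relays in our networks cannot learn the state themselves. The network of Theorem~\ref{thm:many} can be made strongly $3f$-robust for every source set. To do so, add a directed chain of $T+1$ fully linked layers of $3f$ uninformed agents, leading from the layer of $o$ to all original agents. Up to time $T$, public coins can imitate what this chain emits, so part (ii) still holds at time $T$. However, this increases $n$ by order $fT$. We do not know whether load exponential in $n$ can be necessary when \emph{all} agents are $(2f+1)$-supported. We also do not know whether the bounds of Theorem~\ref{thm:upper} are tight. That theorem bounds communication only: choosing $Z$ and the output may require exhaustive search.

\section{Proofs of the Main Results}\label{sec:proofs}
We begin with a standard lemma, whose second part follows the layer argument of \cite{mrs}. Let $\mathcal{E}_t$ be the event that $X_i=X_i(\ts)$ for every regular agent $i$.

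\begin{lemma}\label{lem:basic}
We have $\mathbb{P}(\mathcal{E}_t)\geq1-nm\beta^t$. On $\mathcal{E}_t$, every regular $(2f+1)$-supported agent outputs $\ts$ under the elimination rule.
\end{lemma}
\begin{proof}
Let $\theta\notin X_i(\ts)$. After $t$ signals, the square root of the likelihood ratio of $\theta$ to $\ts$ has mean at most $\beta^t$. By Markov's inequality, it is at least one with probability at most $\beta^t$. A union bound gives the first claim.

On $\mathcal{E}_t$, the first regular agent to reject $\ts$ would need $f+1$ adversarial neighbors, so none does. For $\theta\neq\ts$, form the sets \eqref{eq:layers} from $\Src(\ts,\theta)$ with $r=2f+1$. The regular members of $\Lay_0$ reject $\theta$ at once. A regular member of $\Lay_h\setminus\Lay_0$ has at least $f+1$ regular neighbors in $\Lay_{h-1}$, so by induction it rejects $\theta$ by round $h$.
\end{proof}

Both lower bounds use the following signals. Agent $i$ has a \emph{bit} $\phi_i(\theta)\in\{0,1\}$. Its signal is $\phi_i(\ts)$, flipped with probability $1/4$ independently over agents and time. Thus $\beta=\sqrt3/2$. Each hypothesis $\theta$ has a distinguished binary coordinate $v(\theta)$.

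An \emph{unfolding} of the network is a finite directed graph $\Unf$ in which each vertex $u$ has a bit and a label $\lambda(u)\in\V$. The in-neighbors of $u$ must have distinct labels, all in $\N_{\lambda(u)}$. An \emph{embedding of $(\theta,\A)$} is a map $\iota$ from $\V\setminus\A$ to the vertices of $\Unf$ such that $\iota(i)$ has label $i$ and bit $\phi_i(\theta)$, and every link between agents outside $\A$ is mapped to an edge. A \emph{channel} into a vertex set $\U$ is a pair $(u,i)$ such that $u\notin\U$ and $u$ has an edge to a vertex of $\U$ with label $i$.

\begin{lemma}\label{lem:unfold}
Let $\Keys$ be a finite set of \emph{keys}. Suppose that for each table $y\in\{0,1\}^{\Keys}$ there is an unfolding $\Unf_y$, all on the same labelled vertex set. Suppose that a vertex set $\U$ and vertices $o_k\in\U$, $k\in\Keys$, satisfy the following.
\begin{enumerate}
\item[(a)] The bits in $\U$ and the edges ending in $\U$ do not depend on $y$.
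\item[(b)] For all $y$ and $k$, some $(\theta,\A)$ has an embedding $\iota_{y,k}$ in $\Unf_y$, where $v(\theta)=y(k)$, the set $\A$ is $f$-local, $o\notin\A$, and $\iota_{y,k}(o)=o_k$.
\item[(c)] There are at most $\nu$ channels $(u,i)$ into $\U$. For each $y$, each such $u$ lies in the image of some $\iota_{y,k}$.
\end{enumerate}
Then every rule that is $\epsilon$-reliable for $o$ at time $T$ has load $L\geq\gamma(\epsilon)|\Keys|/\nu$.
\end{lemma}
\begin{proof}
Run the rule on $\Unf_y$ as follows. Each vertex $u$ executes the program of agent $\lambda(u)$, with the common public coins, its own private coins, and independent signals generated from its bit. From each in-neighbor it receives the message which that vertex addresses to agent $\lambda(u)$. It receives nothing from a label in $\N_{\lambda(u)}$ that none of its in-neighbors carries.

Fix $y$ and $k$, and take $\theta$, $\A$ and $\iota=\iota_{y,k}$ from (b). Consider the real network with true state $\theta$. The adversaries simulate all vertices outside the image of $\iota$, supplying the real messages of agent $i$ wherever those of $\iota(i)$ are needed. An adversary $j$ sends to a regular agent $i$ whatever the in-neighbor of $\iota(i)$ with label $j$ addresses to $i$. If there is no such in-neighbor, it sends nothing.

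For a regular $j\in\N_i$, the only in-neighbor of $\iota(i)$ with label $j$ is $\iota(j)$. By induction on time, the regular agents therefore have the same joint law as their images. This has two consequences for the run on $\Unf_y$. First, the $v$-coordinate $\hat y(k)$ of the output of $o_k$ at time $T$ equals $y(k)$ with probability at least $1-\epsilon$. Second, by (c), each channel carries one of at most $2^L$ fixed sequences up to time $T$.

Now draw $y$ uniformly. Let $\Gamma$ be the contents of all channels up to time $T$, so that its entropy satisfies $H(\Gamma)\leq\nu L$. Let $\Xi$ consist of the public coins and the signals and private coins of $\U$. By (a), $\Xi$ is independent of $y$, and $\hat y$ is a function of $(\Gamma,\Xi)$. Fano's inequality gives
\[
|\Keys|-\nu L\ \leq\ H(y\mid\Gamma,\Xi)\ \leq\ \sum_{k\in\Keys}H\bigl(y(k)\mid\hat y(k)\bigr)\ \leq\ |\Keys|\,H_2(\epsilon).\qedhere
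\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}
\begin{proof}
We take $f=1$ until the last step. A hypothesis is a pair $\theta=(k,v)$, with a key $k\in\Keys=\{0,1\}^d$ and a value $v\in\{0,1\}$. Write $(\kappa_1,\dots,\kappa_{2d})=(k_1,\dots,k_d,k_1,\dots,k_d)$. Agent $o$ will learn $k$ easily, but $v$ must reach it through a chain of switches set by the $\kappa_j$.

\step{1}{The network}
A \emph{block} is a complete bipartite graph between a left triple and a right triple. Take blocks $B_0,\dots,B_{2d}$. For $1\leq j\leq2d$, \emph{switch} $j$ has nine agents: relays $x_0,x_1$, gates $g_0,g_1$, and sensors $p_0,p_1,q_0,q_1,z$. Its undirected edges are as follows, for $c\in\{0,1\}$.
\begin{itemize}
\item The relay $x_c$ is adjacent to the whole right triple of $B_{j-1}$.
\item The gate $g_c$ is adjacent to $x_c$, $p_c$ and $q_c$.
\item Each of $g_0$, $g_1$ and $z$ is adjacent to the whole left triple of $B_j$.
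\end{itemize}
After the right triple of $B_{2d}$ come triples $K_1,\dots,K_d$, each completely joined to the preceding triple. Choose $o\in K_d$. There are $6(2d+1)+18d+3d=33d+6$ agents, and the maximum degree is six.

The agents of $B_0$ have bit $v$, and those of $K_j$ have bit $k_j$. The sensors of switch $j$ have bits
\[
\phi_{p_c}=v,\qquad \phi_{q_c}=v\oplus\mathbf{1}\{\kappa_j=c\},\qquad \phi_z=v\oplus1 .
\]
All other agents have bit $0$.

\step{2}{Agent $o$ is $3$-supported}
If two hypotheses differ in $k_j$, then $K_j$ consists of sources, and $K_{j+1},\dots,K_d$ join the $3$-closure in turn. Otherwise the hypotheses differ only in $v$, so $B_0$ and all sensors are sources. Once $B_{j-1}$ is in the closure, so are the relays of switch $j$, then its gates, then the left triple of $B_j$, and then the right triple. The triples $K_1,\dots,K_d$ follow.

The same left-to-right order works for all pairs, with sensors placed before their gates. We can therefore run the elimination rule with each agent speaking only once, in this order, and sending the $m$-bit indicator of its rejected hypotheses. The induction in Lemma~\ref{lem:basic} applies along this order. With $t=O(\log(nm/\epsilon))$ and $O(d)$ rounds, this proves (i).

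\step{3}{The adversarial sets}
Fix $(k,v)$. In switch $j$, write $c=\kappa_j$ and $\bar c=1-c$. Let $\A(k,v)$ consist of the following agents from each switch:
\[
\{x_{\bar c},\,q_c,\,z\}\quad\text{if }v=0,
\qquad\qquad
\{x_{\bar c},\,p_c,\,p_{\bar c},\,q_{\bar c},\,g_{\bar c}\}\quad\text{if }v=1 .
\]
The table lists every adversarial neighbor of a regular agent, and shows that $\A(k,v)$ is $1$-local.
\begin{center}
\begin{tabular}{lcc}
\hline
Regular agent & $v=0$ & $v=1$\\
\hline
member of the right triple of $B_{j-1}$ & $x_{\bar c}$ & $x_{\bar c}$\\
$g_c$ & $q_c$ & $p_c$\\
$g_{\bar c}$ & $x_{\bar c}$ & (not regular)\\
member of the left triple of $B_j$ & $z$ & $g_{\bar c}$\\
\hline
\end{tabular}
\end{center}
We will use two features of these sets. The only regular relay of switch $j$ is $x_{\kappa_j}$. Also, \emph{every regular sensor has bit $0$ under $(k,v)$}. Indeed, the sensors with bit $1$ are $q_c,z$ when $v=0$, and $p_c,p_{\bar c},q_{\bar c}$ when $v=1$.

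\step{4}{The unfolding}
Let stage $0$ be $B_0$. For $j\geq1$, let stage $j$ be switch $j$ together with $B_j$, and include $K_1,\dots,K_d$ in stage $2d$. The only edges between stages join the relays of a stage to the preceding block. For a key $k$, define
\[
\sigma_j(k)=
\begin{cases}
(k_{j+1},\dots,k_d), & 0\leq j\leq d,\\
(k_1,\dots,k_{j-d}), & d\leq j\leq2d.
\end{cases}
\]
To build $\Unf_y$, take one copy of stage $j$, with its internal edges, for each value of $\sigma_j$. Stages $0$ and $2d$ then have one copy per key, while stage $d$ has a single copy. For every $k$ and every $j\geq1$, join the relay $x_{\kappa_j}$ in copy $\sigma_j(k)$ of stage $j$ to the right triple of $B_{j-1}$ in copy $\sigma_{j-1}(k)$ of stage $j-1$. All edges go in both directions.

We have $\sigma_{j-1}=(\kappa_j,\sigma_j)$ for $j\leq d$, and $\sigma_j=(\sigma_{j-1},\kappa_j)$ for $j>d$. In both cases, $\kappa_j$ and either one of $\sigma_{j-1},\sigma_j$ determine the other. So each copy of a relay is joined to at most one copy of $B_{j-1}$, and each copy of $B_{j-1}$ is joined to at most one copy of each relay. Hence $\Unf_y$ is an unfolding.

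Give bit $y(k)$ to copy $k$ of $B_0$, and bit $k_j$ to the triple $K_j$ in copy $k$ of stage $2d$. Give bit $0$ to all other vertices.

\step{5}{Applying Lemma \ref{lem:unfold}}
Let $\iota_{y,k}$ send each agent of stage $j$ outside $\A(k,y(k))$ to its counterpart in copy $\sigma_j(k)$. This map preserves edges, because the only regular relay of stage $j$ is $x_{\kappa_j}$. It preserves the bits of the hypothesis $(k,y(k))$, because all regular sensors have bit $0$. So (b) holds, with $o_k$ the vertex labelled $o$ in copy $k$ of stage $2d$.

Let $\U$ consist of the right triple of the single copy of $B_d$ and all copies of later stages. Only the bits of stage $0$ depend on $y$, so (a) holds. The channels into $\U$ are the nine links from the left triple of $B_d$ to its right triple. Their senders lie in the image of every $\iota_{y,k}$, so (c) holds with $\nu=9$. Thus $L\geq\gamma(\epsilon)2^d/9=\gamma(\epsilon)m/18$.

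\step{6}{General $f$}
Replace every agent by $f$ twins with the same bit, and every edge by a complete bipartite graph. Do the same to the adversarial sets and the unfoldings, and let $o$ be one of its twins. Step~2 now holds with threshold $3f\geq2f+1$, with twins speaking simultaneously. The adversarial sets are $f$-local, and there are $9f^2$ channels. Lemma~\ref{lem:unfold} gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
\begin{proof}
The hypotheses are the two values of $v$. For sets of agents $Y$ and $Y'$, write $Y\to Y'$ to mean that every member of $Y$ has a link to every member of $Y'$.

\step{1}{The network}
For $1\leq j\leq d$ and $c\in\{0,1\}$, take pairs
\[
P_j=\{p_{j,0},p_{j,1}\},\qquad Q_j=\{q_{j,0},q_{j,1}\},\qquad E_{j,c}=\{e_{j,c,0},e_{j,c,1}\},
\]
and triples $W_{j,c}$. Add triples $C_0,\dots,C_d$ and the agent $o$, for a total of $17d+4$ agents. The links are
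\begin{gather*}
P_1\to\cdots\to P_d\to C_0\to\cdots\to C_d\to\{o\},\\
E_{j,0}\to E_{j,1}\to C_j,\qquad\quad \{p_{j,c}\}\cup E_{j,c}\to W_{j,c},\\
W_{1,0}\to W_{1,1}\to W_{2,0}\to\cdots\to W_{d,1}\to Q_1\to\cdots\to Q_d\to\{o\}.
\end{gather*}
The sources are the members of $P_1$ and of the pairs $E_{j,0}$. They have bit $v$, and all other agents have bit $0$.

\step{2}{Learning is possible}
Let $\A$ be $1$-local with $o\notin\A$. If $Y\to Y'$ and $Y'$ contains a regular agent, then $|\A\cap Y|\leq1$. Working backward from $o$, each of the pairs and triples above has at most one member in $\A$. In particular $W_{j,c}$ contains a regular agent, and so
\begin{equation}\label{eq:watch}
|\A\cap(\{p_{j,c}\}\cup E_{j,c})|\leq1 .
\end{equation}

Let $\A$ and $\A'$ be two such sets. We claim that some path from a source to $o$ avoids $\A\cup\A'$. Each $C_j$ has a member outside this union. If each $P_j$ has one too, the claim follows. Otherwise, after exchanging the two sets if necessary, $p_{j,0}\in\A$ and $p_{j,1}\in\A'$ for some $j$. By \eqref{eq:watch}, $\A$ misses $E_{j,0}$ and $\A'$ misses $E_{j,1}$. Both pairs then have a member outside the union, which gives a path through $E_{j,0},E_{j,1},C_j,\dots,C_d$.

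Now use path flooding \cite{dolev,pps}. Each source sends its estimate of $v$ along every path to $o$. Agent $o$ accepts a value if, for some $1$-local set $\A'$ not containing $o$, all paths avoiding $\A'$ delivered that value. On $\mathcal{E}_t$ the true value is accepted, with $\A'=\A$, and by the claim the other value is not. Lemma~\ref{lem:basic} gives (i).

\step{3}{The adversarial sets}
For $k\in\Keys=\{0,1\}^d$ and $v\in\{0,1\}$, put
\[
\A(k,v)=\{p_{j,1-k_j},\ q_{j,1-k_j},\ e_{j,k_j,1-v}\ :\ 1\leq j\leq d\}.
\]
A member of $W_{j,c}$ has exactly one adversarial neighbor: $e_{j,c,1-v}$ if $c=k_j$, and $p_{j,c}$ otherwise. Every other agent listens to at most one pair. Each pair contains at most one adversary, and the triples contain none. So $\A(k,v)$ is $1$-local.

\step{4}{The unfolding}
We build $\Unf_y$ from three kinds of vertices. All bits not specified are $0$.
\begin{itemize}
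\item For each $j$ and each string $(k_j,\dots,k_d)$, take one copy of $p_{j,k_j}$ and one of $q_{j,k_j}$. For $j=1$, the copy of $p_{1,k_1}$ indexed by $k$ has bit $y(k)$.
\item For each key $k$, take private copies of $o$ and of all the sets $C_j$, $W_{j,c}$ and $E_{j,1}$. Include the edges $E_{j,1}\to C_j$ among them.
\item For each $k$ and $j$ with $k_j=0$, take one private copy of $E_{j,0}$, in which $e_{j,0,w}$ has bit $w$. Both members have edges to both members of $k$'s copy of $E_{j,1}$. If instead $k_j=1$, take two private copies of $E_{j,0}$, indexed by $w\in\{0,1\}$. Both members of copy $w$ have bit $w$ and an edge to $k$'s copy of $e_{j,1,w}$.
\end{itemize}
Define $\iota_{y,k}$ on the agents outside $\A(k,y(k))$ as follows. It sends $p_{j,k_j}$ and $q_{j,k_j}$ to their copies indexed by $(k_j,\dots,k_d)$. It sends every other agent to its private copy for $k$, choosing $w=y(k)$ where there are two. Complete $\Unf_y$ by adding, for each $k$, the images under $\iota_{y,k}$ of all links between agents outside $\A(k,y(k))$.

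A vertex that belongs to a single key has at most one in-neighbor with each label. The remaining vertices are indexed by strings $(k_j,\dots,k_d)$ with $j\geq2$. Such a vertex has two in-neighbors, indexed by $(0,k_j,\dots,k_d)$ and $(1,k_j,\dots,k_d)$, and their labels differ. So $\Unf_y$ is an unfolding. The map $\iota_{y,k}$ sends every regular source to a vertex with bit $y(k)$, so it is an embedding, and (b) of Lemma~\ref{lem:unfold} holds.

Let $\U$ consist of all copies of $o$, of the $C_j$ and of the $E_{j,c}$. Its bits do not depend on $y$. The images of the links $E_{j,0}\to E_{j,1}\to C_j$ are among the edges listed in advance, and the other added edges ending in $\U$ do not depend on $y$. So (a) holds.

The only vertices outside $\U$ with edges into $\U$ are the unique copies of the four agents in $P_d\cup Q_d$. Each lies in the image of some $\iota_{y,k}$. They give six channels to the labels in $C_0$ and two to the label $o$. Lemma~\ref{lem:unfold} with $\nu=8$ gives (ii).
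\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Consider a report held by a regular agent in round $h$, at any point of that round. Call it \emph{genuine}, and call a child of a genuine report genuine if its author is regular. A genuine report $R$ of height $\ell$ with author $j$ is thus reached by a chain of regular authors, one for each round from $h$ down to $\ell$.

Every child of $\Pi_{Z,\ell'}(R')$ is the image under $\Pi_{Z,\ell'}$ of a child of $R'$. By induction along the chain, $R$ is obtained from the report that $j$ formed in round $\ell$ by applying the prunings carried out by the authors on the chain. In particular, $R$ carries the set $X_j$, and its children have distinct authors in $\N_j$. At most $f$ of these authors are adversarial.

\step{1}{The rule is well defined, and regular messages are compact}
We use induction over the rounds and the prunings within a round. Suppose a regular agent is about to apply a pruning of rank $\rho$ in round $h$, and put $\ell=h-a^\rho$. We show that $Z=\A$ is admissible. The reports in (P1) are then genuine, so (P1) holds.

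For (P2), consider a pruning carried out earlier on a chain, in a round $\tau$ with $\ell<\tau\leq h$. Its rank $\rho'$ is less than $\rho$. For $\tau<h$ this is because $a^\rho$ does not divide $\tau$, and for $\tau=h$ it follows from the order of the ranks. Thus $a^{\rho'}$ divides both $\ell$ and $\tau$, so $\tau-a^{\rho'}\geq\ell$, and this pruning fixes reports of height $\ell$. Hence a genuine report of height $\ell$ with author $j$ equals $M_{j,\ell}$. There are at most $n$ of these, which proves (P2).

Any pruning $\Pi$ is a function on reports, and $D_\ell(\Pi(R'))\subseteq\Pi(D_\ell(R'))$ for all $R'$ and $\ell$. So pruning never increases the counts in \eqref{eq:compact}. The collected children are compact, and (P2) enforces \eqref{eq:compact} at the root. Therefore $M_{i,h}$ is compact, and no regular agent discards a message from a regular neighbor.

\step{2}{Compact reports are short}
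Let $R$ be compact of height $h\leq n-1<a^{s+1}$, and let $0\leq\ell<h$. Partition the integer interval $(\ell,h]$ into its maximal subintervals of the form $(\tau-a^\rho,\tau]$ with $0\leq\rho\leq s$ and $a^\rho\mid\tau$. At most $a-1$ of them have $\rho=s$. For each $\rho<s$ there are at most $2(a-1)$, since the enclosing interval of length $a^{\rho+1}$ contains $\ell+1$ or $h$ and is not contained in $(\ell,h]$. The number of parts is therefore at most
\[
J=(2s+1)(a-1)\leq3s\,n^{1/(s+1)}.
\]
By \eqref{eq:compact} and its automatic case $\rho=0$, each part satisfies $|D_{\tau-a^\rho}(R)|\leq n|D_\tau(R)|$. So $|D_\ell(R)|\leq n^J$, and $R$ contains at most $n^{J+1}$ distinct reports.

Each of these is written as a height, an author, a name and at most $n$ pointers, in $O(b+nJ\log n)$ bits. A link carries at most $n$ messages, at fixed times. Padding them to a common length gives load $O(n^{J+2}(b+nJ\log n))$, which proves (i).

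\step{3}{The true state is never rejected}
Assume from now on that $\mathcal{E}_t$ occurs. A genuine report carries a set containing $\ts$, and all but at most $f$ of its children are genuine. By induction on the height, no genuine report rejects $\ts$.

\step{4}{False hypotheses are rejected}
Consider a genuine report $R$ of height $\ell\geq1$ with author $j$. When it was formed, it had a child from every regular neighbor of $j$, by Step~1. A pruning of rank $\rho$ in round $\tau$ can delete children of $R$ only if $\tau-a^\rho<\ell\leq\tau$. For each $\rho$, exactly one multiple $\tau$ of $a^\rho$ has this property, and the chain has at most one author in that round. The chain survives that pruning, so by (P1) the pruning deletes at most $f$ children of $R$. In total, $R$ loses at most $sf$ children.

Fix $\theta\neq\ts$, and form the sets \eqref{eq:layers} from $\Src(\ts,\theta)$ with $r=(s+2)f+1$. We show by induction on $\ell$ that a genuine report of height $\ell$ with author $j\in\Lay_\ell$ rejects $\theta$. If $j\in\Lay_0$, then $\theta\notin X_j$ and we are done. Otherwise $j$ has at least $r$ neighbors in $\Lay_{\ell-1}$. At least
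\[
r-f-sf=f+1
\]
of them are regular and are still authors of children. These children are genuine, so they reject $\theta$ by induction, and hence so does their parent.

Taking $\ell=n-1$, the final report of every regular $r$-supported agent rejects exactly the hypotheses other than $\ts$. Lemma~\ref{lem:basic} now gives (ii). Since $\sum_t nm\beta^t<\infty$, the last assertion of the theorem follows from the Borel--Cantelli lemma.
\end{proof}

\section{Conclusion}
Locally bounded Byzantine faults can make a feasible inference task exponentially expensive in communication. At redundancy between $2f+1$ and $3f$, filtering each hypothesis separately is optimal for a designated agent on the networks constructed here, although they have only $O(\log m)$ agents. At redundancy $3f+1$, pruned reports make the cost subexponential in $n$ and logarithmic in $m$ on every network. Two questions remain: whether redundancy $O(f)$ allows polynomial load, and what the cost is at $2f+1$ when every agent is able to learn.

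\end{document}
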